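\documentclass[10pt]{article}

\usepackage{amsmath,latexsym,amssymb,amsthm}

\numberwithin{equation}{section} \allowdisplaybreaks

\newtheorem{theorem}{\bf\normalsize Theorem}[section]
\newtheorem{corollary}[theorem]{\bf\normalsize Corollary}
\newtheorem{lemma}[theorem]{\bf\normalsize Lemma}
\newtheorem{proposition}[theorem]{\bf\normalsize Proposition}
\newtheorem{remark}[theorem]{\bf\normalsize Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\curl}{curl}

\begin{document}

\title{On the sharp tail rate of the covariance matrix in Eldan's stochastic localization}
\author{Claude}
\date{Autonomous unpublished manuscript}
 \maketitle

\begin{abstract}
Let $(A_t)$ be the covariance process of the stochastic localization, in the version of Lee and Vempala, of an isotropic log-concave measure. For fixed $r>1$ and $t\to0$, we show that the expected proportion of eigenvalues of $A_t$ above $r$ is at most $\exp(-((1-r^{-1/2})^2+o(1))/(2t))$, uniformly in the measure and the dimension. Products of exponential distributions attain this rate. It follows that the best constant in the $p$-moment conjecture of Klartag and Lehec tends to $2/e$ as $p\to\infty$. We also prove, with non-sharp universal constants, that the tail and moment estimates hold as matrix inequalities, without taking the trace. The proofs use the recent solution of the KLS conjecture and a moment map inequality of Letwin.
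\end{abstract}

\noindent{\small\textbf{AMS Subject Classification: Primary 52A23; Secondary 60H30}}

\section{Introduction}

Let $\mu$ be an isotropic log-concave probability measure on $\R^n$. Thus $\mu$ has a log-concave density $p_0$, mean zero and identity covariance. We consider the stochastic localization of Eldan \cite{E13} in the form given by Lee and Vempala \cite{LV24}. It is the process of probability densities solving
\begin{align*}
dp_t(x)=p_t(x)\langle x-a_t,dB_t\rangle,\qquad a_t=\int xp_t(x)\,dx,
\end{align*}
where $(B_t)$ is an $n$-dimensional standard Brownian motion. We write $A_t$ for the covariance matrix of $p_t$ and $\lambda_{1;t}\le\cdots\le\lambda_{n;t}$ for its eigenvalues. An account of the model is given in \cite{KL24}.

Building on \cite{G24}, Guan \cite[Proposition 1.1]{G25} proved
\begin{align}
\sum_{i=1}^n\Pp\big(\lambda_{i;t}>\tfrac83\big)\le 2e^{-ct^{-1/2}}n,\qquad t>0.\label{guan}
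\end{align}
The same paper asks for the first of the two estimates
\begin{align}
\sum_{i=1}^n\Pp(\lambda_{i;t}>2)\le 2e^{-c/t}n,\qquad\quad \E\Tr(A_t^p)\le (Cp)^pn\quad(p\ge1).\label{known}
\end{align}
It implies the second, which is the $p$-moment conjecture of Klartag and Lehec. Remark 2.3 of \cite{G25} explains how to derive (\ref{known}) from the KLS conjecture \cite{KLS95}, and that conjecture has since been proved in \cite{BK26,BKL26,SZ26}. We therefore regard (\ref{known}) as known.

This paper strengthens (\ref{known}) in two ways. The first result determines the constant in the exponent at every threshold. By the \emph{exponential product measure} we mean the law of $(E_1-1,\dots,E_n-1)$, where the $E_i$ are independent exponential variables of mean one.

\begin{proposition}\label{main}
There are universal constants $C,c>0$ with the following property. Let $0<t\le\frac12$, $r\ge1$ and $\sigma=(1-r^{-1/2})t^{-1/2}$. Every isotropic log-concave probability measure on $\R^n$, $n\geq1$, satisfies
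\begin{align}
\sum_{i=1}^n\Pp(\lambda_{i;t}>r)\le C\exp\Big(-\frac{\sigma^2}{2}+C\sigma|\log t|\Big)n.\label{upper}
\end{align}
If in addition $r\le1/(2t)$, then the exponential product measure satisfies
\begin{align}
\sum_{i=1}^n\Pp(\lambda_{i;t}>r)\ge c\exp\Big(-\frac{\sigma^2}{2}-C\sigma\Big)n.\label{lower}
\end{align}
In particular, for every fixed $r>1$,
\begin{align*}
\lim_{t\to0}\ t\log\ \sup_{n,\mu}\frac1n\sum_{i=1}^n\Pp(\lambda_{i;t}>r)=-\frac12\Big(1-\frac1{\sqrt r}\Big)^2.
\end{align*}
\end{proposition}

Estimates (\ref{guan})--(\ref{upper}) count the exceptional eigenvalues but do not locate their eigenvectors. When $n$ is large compared with $e^{1/t}$, they leave open the possibility that some fixed direction lies in the exceptional eigenspaces with probability close to one. The second result excludes this.

\begin{proposition}\label{matrix}
There is a universal constant $c>0$ with the following property. Let $\mu$ be an isotropic log-concave probability measure on $\R^n$, $t>0$ and $0<\varepsilon\le1$. Let $\Pi_{t,\varepsilon}$ be the spectral projection of $A_t$ associated with $\{\lambda:|\lambda-1|>\varepsilon\}$. Then
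\begin{align}
\E\,\Pi_{t,\varepsilon}\le 4e^{-c\varepsilon^2/t}\,\Id.\label{mat}
\end{align}
\end{proposition}

The earlier tail estimates concern $\|A_t\|_{op}$, on a time interval that shrinks with the dimension; see \cite{E13,LV24,KL22,KL24}. Chen \cite{C21} controlled the growth of $\Tr(A_t^p)$, and Guan \cite{G24} proved $\E\Tr(A_t^2)\le Cn$ for all times. Klartag and Lehec \cite{KL25} used a variant of Guan's argument to prove the thin-shell conjecture. The moment map method of Chen and Klartag \cite{CK26}, Letwin \cite{L26} and Bizeul \cite{B26} later gave dimension-free bounds for the third moments that drive $(A_t)$. These are applied to $\log\det A_t$ in \cite{KL26}. To our knowledge, neither the rate in Proposition \ref{main} nor a matrix bound like (\ref{mat}) has appeared before.

Two consequences are proved at the end of Section 2. Corollary \ref{moments} states that
\begin{align*}
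\sup_{n,\mu,t}\Big(\frac1n\E\Tr(A_t^p)\Big)^{1/p}=\frac{2p}{e}+O(\sqrt p\log p),\qquad p\to\infty,
\end{align*}
and that $\E A_t^p\le(Cp)^p\Id$ for $p\ge1$. Corollary \ref{norm} shows that, in the worst case and as $n\to\infty$, the norm $\|A_t\|_{op}$ ceases to be bounded at time $(1+o(1))/(2\log n)$.

For Proposition \ref{main} we use the potential $\Tr\exp(\beta(\Id-A_t^{-1/2}))$. A pointwise estimate of its It\^o term gives the right order of growth but loses a constant factor. We recover this factor by integrating by parts at a fixed time, which replaces the norm of $\sum_kT_k^2$ by that of $\sum_kT_k\otimes T_k$, where the $T_k$ are the slices of the normalized third moment tensor. A second integration by parts is also used, for another purpose, in Tropp's matrix concentration inequalities \cite{T18}. Proposition \ref{matrix} is proved by an exponentially weighted estimate in the manner of Combes and Thomas \cite{CT73}, with the Hermite degree in the Gaussian noise playing the role of distance.

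We use $C,c$ for positive universal constants that need not be the same at each occurrence. The Euclidean norm and inner product of vectors, matrices and tensors are $|\cdot|$ and $\langle\cdot,\cdot\rangle$. Symmetric matrices are ordered as quadratic forms. We put $g[x,y]=(g(x)-g(y))/(x-y)$, and all such quotients are defined by continuity when the denominator vanishes.

\section{Proofs}

We begin with standard facts, for which see \cite[Sections 6--7]{KL24} or \cite[Section 2]{KL26}. For $s>0$ and $\theta\in\R^n$ set
\begin{align*}
\Lambda_s(\theta)=\log\int e^{\langle\theta,x\rangle-s|x|^2/2}d\mu(x),\qquad
d\mu_{s,\theta}=e^{\langle\theta,x\rangle-s|x|^2/2-\Lambda_s(\theta)}d\mu.
\end{align*}
Then $p_s$ is the density of $\mu_{s,\theta_s}$ and $A_s=\nabla^2\Lambda_s(\theta_s)$. Here $\theta_s$ has the law $\nu_s$ of $sX+\sqrt s\,\Gamma$, where $X\sim\mu$ and $\Gamma$ is an independent standard Gaussian vector. The conditional law of $X$ given $sX+\sqrt s\,\Gamma=\theta$ is $\mu_{s,\theta}$, and
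\begin{align}
d\nu_s=(2\pi s)^{-n/2}e^{\Lambda_s(\theta)-|\theta|^2/(2s)}d\theta.\label{nu}
\end{align}
By uniform log-concavity,
\begin{align}
\Var_{\mu_{s,\theta}}(g)\le \frac1s\int|\nabla g|^2d\mu_{s,\theta},\qquad 0<\nabla^2\Lambda_s\le\frac1s\Id.\label{lich}
\end{align}
If $\mu$ has compact support and $g$ is smooth on $[0,\infty)$, It\^o's formula gives
\begin{align}
\frac d{ds}\E\Tr g(A_s)=\frac12\E\sum_{i,j,k}g'[\lambda_i,\lambda_j]\,\xi_{ijk}^2-\E\sum_i\lambda_i^2g'(\lambda_i),\label{ito}
\end{align}
where $\lambda_i=\lambda_{i;s}$ and the tensor $\xi=\nabla^3\Lambda_s(\theta_s)$ is written in an orthonormal eigenbasis of $A_s$.

For a probability measure $\nu=e^{-W}dx$ with $W$ smooth, let $\nabla^*u=\langle\nabla W,u\rangle-\mathrm{div}\,u$. Bochner's identity for a smooth compactly supported vector field $u$ reads
\begin{align}
\int(\nabla^*u)^2d\nu=\int\Big(\sum_{k,l}\partial_lu_k\,\partial_ku_l+\langle\nabla^2W\,u,u\rangle\Big)d\nu.\label{boch}
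\end{align}

We quote two recent results. The first is the KLS theorem \cite[Theorem 1.1]{BKL26}, also proved in \cite{BK26,SZ26}: for every isotropic log-concave $\mu$ and locally Lipschitz $g$,
\begin{align}
\Var_\mu(g)\le C\int|\nabla g|^2d\mu.\label{kls}
\end{align}
The second consists of Theorems 1.2 and 2.5 of Letwin \cite{L26}; see also \cite{B26}. For such $\mu$ and every symmetric matrix $M$,
\begin{align}
\Var_\mu\langle Mx,x\rangle\le8|M|^2.\label{quad}
\end{align}
Suppose further that $\mu$ has density $e^{-V}$ on a bounded open convex set and zero elsewhere, with $V$ smooth and convex near the closure of this set. Then there is a smooth convex function $\psi$ on $\R^n$, with bounded gradient and Hessian, such that $\nabla\psi$ pushes $e^{-\psi}dy$ forward to $\mu$ and, for all symmetric $M$,
\begin{align}
\int\Tr(M\nabla^2\psi\, M\nabla^2\psi)\,e^{-\psi}dy\le2|M|^2.\label{letwin}
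\end{align}

It suffices to prove (\ref{upper}) and (\ref{mat}) for a weakly dense class of isotropic log-concave measures. Indeed, under weak convergence both $\nabla^2\Lambda_t$ and the density of $\nu_t$ converge pointwise. The quadratic form of the spectral projection associated with an open set is lower semicontinuous in the matrix, so Fatou's lemma applies.

The case $M=\Id$ of (\ref{t4}) below is the third moment bound of Chen and Klartag \cite{CK26}, and (\ref{t8}) is from \cite{L26,B26}.

\begin{lemma}\label{tensor}
Let $Y$ be a centered log-concave random vector with $0<\mathrm{Cov}(Y)\le\Id$. Put $T=\E Y^{\otimes3}$, $T_v=T(\cdot,\cdot,v)$ and $T_k=T_{e_k}$, and let $\kappa$ be the fourth cumulant tensor of $Y$. For every $v\in\R^n$ and every real $n\times n$ matrix $M$, symmetric or not,
\begin{align}
\sum_k|T_kv|^2=|T_v|^2&\le8|v|^2,\label{t8}\\
\sum_k\Tr(T_kMT_kM)&\le4|M|^2,\label{t4}\\
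|\kappa(\cdot,\cdot,\cdot,v)|&\le C|v|.\label{k4}
\end{align}
\end{lemma}

\begin{proof}
First let $Y$ be isotropic. By (\ref{quad}), $|T_v|^2=\E\langle Y,v\rangle\langle T_vY,Y\rangle\le\sqrt8|v||T_v|$, which is (\ref{t8}). For a symmetric $3$-tensor $S$ let $g(y)=S(y,y,y)-3\sum_{i,k}S_{iik}y_k$. Then $\langle\kappa(\cdot,\cdot,\cdot,v),S\rangle=\E g(Y)\langle Y,v\rangle$, and (\ref{kls}) and (\ref{quad}) give
\begin{align*}
\Var g(Y)\le9C\sum_k\Var S(Y,Y,e_k)\le72C|S|^2.
\end{align*}
This proves (\ref{k4}).

Set $\mathcal Q(M,M')=\sum_k\Tr(T_kMT_kM')$. We next show that $\mathcal Q(M,M)\le4|M|^2$ for $M\ge0$. By approximation we may assume that (\ref{letwin}) applies. Write $\psi_i,\psi_{ij}$ for partial derivatives. With all integrals taken against $e^{-\psi}dy$, integration by parts gives
\begin{align*}
\int\psi_{ij}=\delta_{ij},\qquad T_{ijk}=\int\psi_i\psi_j\psi_k=\int\psi_{ik}\psi_j+\int\psi_{jk}\psi_i.
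\end{align*}
Permuting the indices shows that $\int\psi_{ij}\psi_k=T_{ijk}/2$. The functions $1,\psi_1,\dots,\psi_n$ are orthonormal. Hence Bessel's inequality for $M^{1/2}\nabla^2\psi M^{1/2}$ and (\ref{letwin}) yield $|M|^2+\frac14\mathcal Q(M,M)\le2|M|^2$, as required.

In general $Y=PY'$ with $Y'$ isotropic and $0<P\le\Id$. Applying $P$ to an index of a tensor does not increase its norm, so (\ref{t8}) and (\ref{k4}) pass from $Y'$ to $Y$. For $M\ge0$ we have $\mathcal Q(M,M)=\sum_k|M^{1/2}T_kM^{1/2}|^2$, so the same observation gives $\mathcal Q(M,M)\le\mathcal Q'(PMP,PMP)\le4|M|^2$, where $\mathcal Q'$ corresponds to $Y'$.

If $M$ is symmetric with eigenvalues $m_i$, then $\mathcal Q(M,M)=\sum m_im_jT_{ijk}^2$ in its eigenbasis. Replacing $m_i$ by $|m_i|$ shows that $|\mathcal Q(M,M)|\le4|M|^2$. Thus the symmetric bilinear form $\mathcal Q$ has norm at most $4$ on symmetric matrices. Finally, for a singular value decomposition $M=\sum m_iu_iv_i^{\top}$,
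\begin{align*}
\mathcal Q(M,M)&=\sum_{i,j,k}m_im_j\langle T_ku_i,v_j\rangle\langle T_ku_j,v_i\rangle
\le\sum_{i,j,k}m_im_j\langle T_ku_i,v_j\rangle^2\\
&=\mathcal Q\Big(\sum_im_iu_iu_i^{\top},\sum_jm_jv_jv_j^{\top}\Big)\le4|M|^2.\qedhere
\end{align*}
\end{proof}

Until the end of the proof of Proposition \ref{main}, $\mu$ has compact support. For $\beta>0$ put
\begin{align*}
h(\lambda)=\exp\big(\beta(1-\lambda^{-1/2})\big),\quad\lambda>0;\qquad h(0)=0.
\end{align*}
This function is smooth and increasing on $[0,\infty)$. The next estimate will be used on a short initial time interval.

\begin{lemma}\label{crude}
For all $\beta>0$ and $s\ge0$ we have $\E\Tr\big(A_sh(A_s)\big)\le e^{6\beta^2s}n$.
\end{lemma}

\begin{proof}
For $g(\lambda)=\lambda h(\lambda)$ we have $g'\ge h$, and
\begin{align*}
\lambda^2g''(\lambda)=\tfrac14(\beta\lambda^{1/2}+\beta^2)h(\lambda)
\end{align*}
is increasing. By Cauchy's mean value theorem for $g'$ and $-1/\lambda$, the number $\lambda_i\lambda_jg'[\lambda_i,\lambda_j]$ is a value of $\lambda^2g''$ between $\lambda_i$ and $\lambda_j$. Hence
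\begin{align*}
\lambda_i\lambda_j\lambda_k\,g'[\lambda_i,\lambda_j]\le\lambda_i^3g''(\lambda_i)+\lambda_j^3g''(\lambda_j)+\lambda_k^3g''(\lambda_k).
\end{align*}
By (\ref{t8}), $\sum_{j,k}\xi_{ijk}^2/(\lambda_i\lambda_j\lambda_k)\le8$ for every $i$. So (\ref{ito}) gives
\begin{align*}
\frac d{ds}\E\Tr g(A_s)\le\E\sum_i\big(3\beta\lambda_i^{3/2}+3\beta^2\lambda_i-\lambda_i^2\big)h(\lambda_i)\le6\beta^2\,\E\Tr g(A_s),
\end{align*}
because $3\beta\lambda^{3/2}\le\lambda^2+\frac94\beta^2\lambda$. Since $\Tr g(A_0)=n$, the lemma follows.
\end{proof}

For $0<t\le\frac12$ and $t^2\le s\le t$, define the following functions of $\theta$:
\begin{align*}
\tilde A=\nabla^2\Lambda_s+t\,\Id,\qquad R=\tilde A^{-1/2},\qquad T(u,v,w)=\nabla^3\Lambda_s(Ru,Rv,Rw).
\end{align*}
We have $t\,\Id\le\tilde A\le2s^{-1}\Id$. These functions and their derivatives are bounded in $\theta$, because $\mu$ has compact support. Lemma \ref{tensor} applies to $T$, with $Y$ the image under $R$ of the centered version of $\mu_{s,\theta}$.

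\begin{lemma}\label{deriv}
Let $0<t\le\frac12$, $t^2\le s\le t$ and $d_s=s^{-1/2}|\log t|$. At every $\theta$,
\begin{align*}
\sum_{k,l}|(\partial_lT_k)v|^2\le Cd_s^2|v|^2,\qquad v\in\R^n.
\end{align*}
\end{lemma}

\begin{proof}
For a family of matrices $S=(S_l)$ put
\begin{align*}
\|S\|_*=\max\Big(\big\|\sum_lS_l^{\top}S_l\big\|_{op},\big\|\sum_lS_lS_l^{\top}\big\|_{op}\Big)^{1/2}.
\end{align*}
This is a norm, and $\|(MS_lM')\|_*\le\|M\|_{op}\|S\|_*\|M'\|_{op}$. We have $\partial_l\tilde A=\tilde A^{1/2}S_l\tilde A^{1/2}$ with the symmetric matrices $S_l=T(\cdot,\cdot,\tilde A^{1/2}e_l)$. By (\ref{t8}), $\sum_l|S_lv|^2=|T_v\tilde A^{1/2}|^2\le16|v|^2/s$, so $\|S\|_*\le4s^{-1/2}$.

Let $\Omega_l=R^{-1}\partial_lR$. Differentiating $R=\pi^{-1}\int_0^\infty(\tilde A+u)^{-1}u^{-1/2}du$ gives
\begin{align*}
\Omega_l=-\frac1\pi\int_0^\infty\tilde A(\tilde A+u)^{-1}\,S_l\,\tilde A^{1/2}(\tilde A+u)^{-1}\frac{du}{\sqrt u}.
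\end{align*}
Therefore
\begin{align*}
\|\Omega\|_*\le\frac{4}{\pi\sqrt s}\int_0^\infty\min\Big(1,\frac2{su}\Big)\min\big(t^{-1/2},u^{-1/2}\big)\frac{du}{\sqrt u}
=\frac4{\pi\sqrt s}\Big(3+\log\frac2{st}\Big)\le Cd_s.
\end{align*}
Now
\begin{align*}
\partial_lT(e_i,e_k,v)={}&\nabla^4\Lambda_s(Re_i,Re_k,Rv,e_l)\\
&+T(\Omega_le_i,e_k,v)+T(e_i,\Omega_le_k,v)+T(e_i,e_k,\Omega_lv).
\end{align*}
We square each term and sum over $i,k,l$. The first gives at most $C\|\tilde A\|_{op}|v|^2$ by (\ref{k4}). The second and third each give $\sum_l|\Omega_l^{\top}T_v|^2$, and the fourth gives $\sum_l|T_{\Omega_lv}|^2$. By (\ref{t8}), these last three sums are each at most $8\|\Omega\|_*^2|v|^2$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{main}]
The lower bound (\ref{lower}) is a one-dimensional computation, given in the Appendix. For (\ref{upper}) we may assume $r>1$. Set
\begin{align*}
\beta=\frac{1-r^{-1/2}}{t}\le\frac1t,\qquad\Psi(s)=\E\Tr h(A_s+t\,\Id).
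\end{align*}
In parts 1)--3) we prove that
\begin{align}
\Psi'(s)\le\Big(\frac{\beta^2}2+C\beta d_s\Big)\Psi(s)\qquad\text{if }\ 2\beta^{-2}\le s\le t.\label{diff}
\end{align}
Fix such an $s$; note that $s\ge t^2$. In these three parts, expectations and the $L^2$ norm $\|\cdot\|$ refer to $\nu_s$.\medskip

\noindent\textbf{1) the It\^o term}

Define the matrix valued function $F=h(\tilde A)^{1/2}$, so that $\|F\|^2=\Psi$. At a given $\theta$ we use an orthonormal eigenbasis of $\tilde A$, with eigenvalues $\ell_i$. Put $b_i=\ell_i^{-1/2}$, $h_i=e^{\beta(1-b_i)}$, $F_i=h_i^{1/2}$ and
\begin{align*}
L_{ij}=\frac{h_i-h_j}{\beta(b_j-b_i)},\qquad\omega_{ijk}=\frac{2b_ib_j}{(b_i+b_j)b_k},\qquad
J_m=\E\sum_{i,j,k}L_{ij}\,\omega_{ijk}^m\,T_{ijk}^2\quad(m=1,2).
\end{align*}
We have $\xi_{ijk}=T_{ijk}/(b_ib_jb_k)$ and, for any smooth $g$,
\begin{align}
g[\ell_i,\ell_j]=\frac{b_i^2b_j^2}{b_i+b_j}\cdot\frac{g(\ell_i)-g(\ell_j)}{b_j-b_i}.\label{dd}
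\end{align}
Suppose $b_i\le b_j$. Since $h'(\ell_i)=\frac\beta2b_i^3h_i$ and $b_i^3h_i-b_j^3h_j\le b_i^3(h_i-h_j)$, we get
\begin{align*}
h'[\ell_i,\ell_j]\,\xi_{ijk}^2\le\frac{\beta^2}2\frac{b_i^3}{(b_i+b_j)b_k^2}L_{ij}T_{ijk}^2\le\frac{\beta^2}4L_{ij}\,\omega_{ijk}^2T_{ijk}^2.
\end{align*}
The two ends of this inequality are symmetric in $i,j$. As $h'\ge0$, (\ref{ito}) shows that
\begin{align}
\Psi'\le\frac{\beta^2}8J_2.\label{s1}
\end{align}

The formula for the derivative of a matrix function and (\ref{dd}) give
\begin{align*}
(\partial_kF)_{ij}=\frac{F_i-F_j}{\ell_i-\ell_j}\,\xi_{ijk}=\frac{\beta L_{ij}}{2(F_i+F_j)}\,\omega_{ijk}T_{ijk}.
\end{align*}
The number $L_{ij}$ is the product of the logarithmic and arithmetic means of $F_i$ and $F_j$, so $L_{ij}\le(F_i+F_j)^2/4$. This proves the first relation below, and the second follows by symmetrizing in $i,j$:
\begin{align}
\|\nabla F\|^2\le\frac{\beta^2}{16}J_2,\qquad\quad\E\sum_k\langle\partial_kF,T_kF\rangle=\frac\beta4J_1.\label{s2}
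\end{align}
The left hand sides do not depend on the choice of orthonormal basis.\medskip

\noindent\textbf{2) comparison of $J_2$ with $J_1$}

We claim that
\begin{align}
L_{ij}(\omega_{ijk}^2-\omega_{ijk})\le\frac{4\sqrt2}{\beta\sqrt s}\max(h_i,h_j,h_k).\label{elem}
\end{align}
We may assume $b_i\le b_j$ and $\omega_{ijk}>1$. Let $b=\min(b_i,b_k)$, $u=b_i-b$ and $w=b_j-b_i$. Then $b\ge\sqrt{s/2}\ge1/\beta$ and $h_i=e^{-\beta u}\max(h_i,h_j,h_k)$. The harmonic mean of $b_i$ and $b_j$ is at most $2b_i$ and at most $b_j$. Hence
\begin{align*}
\omega_{ijk}\le2(1+u/b)\le2(1+\beta u),\qquad\omega_{ijk}-1\le(u+w)/b.
\end{align*}
Also $L_{ij}\le h_i$ and $wL_{ij}\le h_i/\beta$. So the left hand side of (\ref{elem}) is at most $2(1+\beta u)^2h_i/(\beta b)$. The claim follows because $(1+y)^2e^{-y}\le2$ for $y\ge0$.

Multiply (\ref{elem}) by $T_{ijk}^2$, bound the maximum by the sum, and use (\ref{t8}). This gives
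\begin{align}
J_2\le J_1+\frac C{\beta\sqrt s}\Psi.\label{s3}
\end{align}

\noindent\textbf{3) integration by parts}

We return to the standard basis and put $U_k=T_kF$. Each matrix entry of $(U_k)_k$ is a bounded smooth vector field with bounded derivatives, and $\nu_s$ has Gaussian tails. Thus (\ref{boch}) applies to it with $\nu=\nu_s$, where $\nabla^2W\le s^{-1}\Id$ by (\ref{nu}). Summing over the entries and using (\ref{t8}), we obtain
\begin{align*}
\|\nabla^*U\|^2\le\E\sum_{k,l}\langle\partial_lU_k,\partial_kU_l\rangle+\frac8s\|F\|^2.
\end{align*}
Write $\partial_lU_k=T_k\partial_lF+(\partial_lT_k)F$. For each column index $a$, let $M_a$ be the matrix with entries $(M_a)_{jl}=\partial_lF_{ja}$. The symmetry of $T$ in all three indices and (\ref{t4}) give
\begin{align*}
\sum_{k,l}\langle T_k\partial_lF,T_l\partial_kF\rangle
&=\sum_{a,m}\ \sum_{k,j,l,i}T_{mkj}\,\partial_lF_{ja}\,T_{mli}\,\partial_kF_{ia}\\
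&=\sum_{a,m}\Tr(T_mM_aT_mM_a)\le4|\nabla F|^2.
\end{align*}
By (\ref{t8}) and Lemma \ref{deriv}, applied column by column,
\begin{align*}
\sum_{k,l}|T_k\partial_lF|^2\le8|\nabla F|^2,\qquad\sum_{k,l}|(\partial_lT_k)F|^2\le Cd_s^2|F|^2.
\end{align*}
We estimate the remaining terms by the Cauchy--Schwarz inequality and find
\begin{align*}
\|\nabla^*U\|^2\le4\|\nabla F\|^2+Cd_s\|\nabla F\|\|F\|+Cd_s^2\|F\|^2.
\end{align*}
Hence $\|\nabla^*U\|\le2\|\nabla F\|+Cd_s\|F\|$. By (\ref{s2}),
\begin{align*}
\frac\beta4J_1=\E\langle F,\nabla^*U\rangle\le\frac\beta2\sqrt{J_2\Psi}+Cd_s\Psi.
\end{align*}
Together with (\ref{s3}), this shows that
\begin{align*}
J_2\le2\sqrt{J_2\Psi}+\frac{Cd_s}\beta\Psi\le\frac12J_2+2\Psi+\frac{Cd_s}\beta\Psi.
\end{align*}
Since $J_2$ is finite, $J_2\le(4+Cd_s/\beta)\Psi$. Now (\ref{diff}) follows from (\ref{s1}).\medskip

\noindent\textbf{4) integration in time}

Let $s_0=\min(t,2\beta^{-2})$. For $\lambda\ge1$ we have $h(\lambda+t)\le e^{\beta t/2}h(\lambda)$. As $h$ is increasing and $h(1)=1$, it follows that $h(\lambda+t)\le e^{1/2}(1+\lambda h(\lambda))$ for all $\lambda\ge0$. Lemma \ref{crude} then gives $\Psi(s_0)\le Cn$. Integrating (\ref{diff}) over $[s_0,t]$ and using $\beta\sqrt t=\sigma$, we get
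\begin{align*}
\Psi(t)\le C\exp\Big(\frac{\sigma^2}2+C\sigma|\log t|\Big)n.
\end{align*}
Finally, $h(\lambda+t)\ge h(r)=e^{\sigma^2}$ for $\lambda>r$, and (\ref{upper}) follows from Markov's inequality.
\end{proof}

For Proposition \ref{matrix} we may assume, after a Gaussian convolution and a dilation, that $\mu=e^{-V}dx$ with $V$ smooth and convex on all of $\R^n$. We need the following Gaffney type inequality, in which $\curl u=(\partial_ku_l-\partial_lu_k)_{k,l}$.

\begin{lemma}\label{gaffney}
Let $u$ be a vector field such that $u$ and the distributions $\nabla^*u$ and $\curl u$ belong to $L^2(\mu)$. Then $\int\nabla^*u\,d\mu=0$, $\int x\,\nabla^*u\,d\mu=\int u\,d\mu$, and
\begin{align*}
\int|u|^2d\mu\le C\int\big((\nabla^*u)^2+|\curl u|^2\big)d\mu.
\end{align*}
\end{lemma}

\begin{proof}
By a cutoff followed by mollification we may take $u$ smooth and compactly supported. The two identities are integrations by parts. The second one and isotropy give $|\int u\,d\mu|^2\le\int(\nabla^*u)^2d\mu$. By (\ref{boch}) and the convexity of $V$,
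\begin{align*}
\int|\nabla u|^2d\mu\le\int\big((\nabla^*u)^2+\tfrac12|\curl u|^2\big)d\mu.
\end{align*}
It remains to apply (\ref{kls}) to each coordinate of $u$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{matrix}]
Let $\gamma$ be the standard Gaussian measure on $\R^n$. We work in $L^2(\mu\otimes\gamma)$, with variables $(x,z)$ and norm $\|\cdot\|$. Put
\begin{align*}
\theta=tx+\sqrt t\,z,\qquad a=\nabla\Lambda_t(\theta),\qquad A=\nabla^2\Lambda_t(\theta).
\end{align*}
Then $A$ has the law of $A_t$. The operator $D=\nabla_x-\sqrt t\,\nabla_z$ is the gradient in $x$ at fixed $\theta$, and its formal adjoint is $D^*=\nabla_x^*-\sqrt t\,\nabla_z^*$. We may assume $t\le1$, since otherwise (\ref{mat}) is trivial for $c\le1$.\medskip

\noindent\textbf{1) a first order system for multiplication by $A$}

Suppose $\phi\in L^2$ and $\E(\phi\mid\theta)=0$. By (\ref{lich}), $|\E\phi g|\le t^{-1/2}\|\phi\|\|Dg\|$ for $g\in C_c^\infty(\R^{2n})$. The Riesz theorem provides a field $U$ in the closure of $DC_c^\infty$ with $\E\langle U,Dg\rangle=\E\phi g$. By a cutoff this identity extends to smooth $g$ with $g,Dg\in L^2$. Thus, in the sense of distributions,
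\begin{align}
D^*U=\phi,\qquad D_kU_l=D_lU_k,\qquad\|U\|\le t^{-1/2}\|\phi\|.\label{solve}
\end{align}
This is the argument by which Stein kernels are constructed in \cite{CFP19}.

Let $F\in L^2$ be an $\R^n$ valued function of $\theta$ alone. Put $G=AF$ and $\phi=\langle x-a,F\rangle$. Then
\begin{align*}
DF=DG=0,\qquad D\phi=F,\qquad\E(\phi\mid\theta)=0,\qquad\|\phi\|\le t^{-1/2}\|F\|.
\end{align*}
Take $U$ from (\ref{solve}). Testing with $g=x_i\zeta(\theta)$, $\zeta\in C_c^\infty$, shows that $\E(U\mid\theta)=G$. We can therefore apply (\ref{solve}) again, to each coordinate of $U-G$. This gives fields $Z=(Z^1,\dots,Z^n)$ with $D^*Z^i=U_i-G_i$. Each of $F,G,\phi,U,Z$ has norm at most $t^{-3/2}\|F\|$.\medskip

\noindent\textbf{2) weighted estimates}

For a scalar or tensor valued $g\in L^2$, let $g^{(k)}$ be its component of degree $k$ in the Hermite expansion in $z$. Define
\begin{align*}
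[g]_q^2=\sum_{k\ge0}q^{2k}\|g^{(k)}\|^2,\qquad e_q(g)^2=t\sum_{k\ge0}(k+1)q^{2k}\|g^{(k)}\|^2,
\end{align*}
so that $[g]_1=\|g\|$. Let $\Sigma_q$ and $\mathcal E_q$ be the sums of $[g]_q$ and of $e_q(g)$, respectively, over $g=F,G,\phi,U,Z$. In this part $q\in\{\frac12,\frac14\}$, so both sums are finite.

We test the equations of part 1) against products of a function in $C_c^\infty(\R^n_x)$ and a Hermite polynomial in $z$, which is justified by a cutoff in $z$. With $U^{(-1)}=0$ we obtain
\begin{gather*}
\nabla_x\phi^{(k)}=F^{(k)}+\sqrt t\,\nabla_z\phi^{(k+1)},\qquad
\nabla_x^*U^{(k)}=\phi^{(k)}+\sqrt t\,\nabla_z^*U^{(k-1)},\\
\curl_xU^{(k)}=\sqrt t\,\curl_zU^{(k+1)},
\end{gather*}
and the corresponding identities for $F,G,Z$. Recall that $\|\nabla_zg^{(k)}\|^2=k\|g^{(k)}\|^2$, and by duality $\|\nabla_z^*U^{(k)}\|^2\le(k+1)\|U^{(k)}\|^2$. With $x$-derivatives understood degree by degree, it follows that each of
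\begin{align}
\nabla_xF,\quad\nabla_xG,\quad\nabla_x\phi-F,\quad\nabla_x^*U-\phi,\quad\curl_xU,\quad\nabla_x^*Z-(U-G),\quad\curl_xZ\label{list}
\end{align}
has $[\,\cdot\,]_q$ norm at most $C\mathcal E_q$.

Write $\bar g=\int g(x,z)\,d\mu(x)$. This operation preserves the Hermite degree. Moreover, (\ref{kls}) and Lemma \ref{gaffney} can be applied to every Hermite coefficient, so they hold for $[\,\cdot\,]_q$ with the same constants. Hence (\ref{list}) gives
\begin{align}
[F-\bar F]_q+[G-\bar G]_q+[\bar\phi]_q+[\bar U-\bar G]_q\le C\mathcal E_q,\label{means}
\end{align}
where for the last two terms we used that a divergence has mean zero. The function $\phi-\langle x,\bar F\rangle$ has $x$-mean $\bar\phi$ and $x$-gradient $(\nabla_x\phi-F)+(F-\bar F)$. So (\ref{kls}), (\ref{list}) and (\ref{means}) yield
\begin{align}
[\phi-\langle x,\bar F\rangle]_q+[\nabla_x^*U-\langle x,\bar F\rangle]_q\le C\mathcal E_q.\label{lin}
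\end{align}
By isotropy, the map $g\mapsto\overline{xg}$ is a contraction and sends $\langle x,\bar F\rangle$ to $\bar F$. By Lemma \ref{gaffney}, it sends $\nabla_x^*U$ to $\bar U$. Thus $[\bar U-\bar F]_q\le C\mathcal E_q$, and (\ref{means}) gives $[G-F]_q\le C\mathcal E_q$.

Next, $[\phi]_q\le[F]_q+C\mathcal E_q$ by (\ref{lin}). Lemma \ref{gaffney} and (\ref{list}) give $[U]_q\le C([\phi]_q+\mathcal E_q)$ and $[Z]_q\le C([U-G]_q+\mathcal E_q)$. Altogether there is a universal $C_0\ge1$ such that
\begin{align}
[G-F]_q\le C_0\mathcal E_q,\qquad\Sigma_q\le C_0([F]_q+\mathcal E_q).\label{sys}
\end{align}

\noindent\textbf{3) absorbing the error terms}

Let $K\ge0$ be a real number such that $\delta:=\sqrt{t(K+1)}\le1/(2C_0)$. Since $k+1\le(K+1)\max(1,4^{k-K})$, we have $\mathcal E_q\le\delta(\Sigma_q+2^{-K}\Sigma_{2q})$. With (\ref{sys}) this gives
\begin{align}
\mathcal E_q\le2\delta\big(C_0[F]_q+2^{-K}\Sigma_{2q}\big).\label{absorb}
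\end{align}
First use (\ref{absorb}) with $q=\frac12$ and the largest admissible $K$, namely $(4C_0^2t)^{-1}-1$. For this $K$ we have $2^{-K}\Sigma_1\le5\cdot2^{-K}t^{-3/2}\|F\|\le C\|F\|$, and so $\Sigma_{1/2}\le C\|F\|$ by (\ref{sys}). Then use (\ref{absorb}) with $q=\frac14$. We conclude that, for a universal $C_1\ge C_0$, every admissible $K$ and every $F=F(\theta)$ in $L^2$,
\begin{align}
[(A-\Id)F]_{1/4}\le C_1\delta\big([F]_{1/4}+2^{-K}\|F\|\big).\label{key}
\end{align}

\noindent\textbf{4) the spectral projection}

Take $K=\varepsilon^2/(4C_1^2t)-1$. It suffices to prove $\E\Pi\le4^{-K}\Id$, where $\Pi$ is the spectral projection of $A$ associated with $\{|\lambda-1|>\varepsilon\}$. This is trivial if $K<0$. Otherwise $K$ is admissible and $C_1\delta=\varepsilon/2$. Let
\begin{align*}
m=\sup\big\{[F]_{1/4}:\ F=F(\theta),\ \Pi F=F,\ \|F\|\le1\big\}\le1.
\end{align*}
Every such $F$ equals $(A-\Id)F'$ for some $F'=F'(\theta)$ with $\Pi F'=F'$ and $\|F'\|\le1/\varepsilon$. Applying (\ref{key}) to $F'$ gives $m\le\frac12(m+2^{-K})$, that is, $m\le2^{-K}$. A constant unit vector $v$ has Hermite degree zero, so
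\begin{align*}
\|\Pi v\|^2=\E\langle\Pi v,v\rangle\le\|(\Pi v)^{(0)}\|\le[\Pi v]_{1/4}\le2^{-K}\|\Pi v\|.
\end{align*}
Hence $\E\langle\Pi v,v\rangle\le4^{-K}$.
\end{proof}

\begin{remark}
Lemma \ref{crude} already implies (\ref{known}), using (\ref{quad}) but not the KLS theorem. In Proposition \ref{main} the KLS theorem enters only through (\ref{k4}), and its constant affects only the error term. We do not know whether the factor $|\log t|$ in (\ref{upper}) can be removed, and we make no claim about the best $c$ in (\ref{mat}).
\end{remark}

\begin{corollary}\label{moments}
Every isotropic log-concave probability measure $\mu$ on $\R^n$ satisfies
\begin{align}
\E A_t^p\le(Cp)^p\,\Id,\qquad t\ge0,\ p\ge1,\label{mm}
\end{align}
with a universal constant $C$. Moreover, with the supremum taken over all $n$, all such $\mu$ and all $t\ge0$,
\begin{align}
\sup_{n,\mu,t}\Big(\frac1n\E\Tr(A_t^p)\Big)^{1/p}=\frac{2p}e+O(\sqrt p\log p),\qquad p\to\infty.\label{sm}
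\end{align}
\end{corollary}

\begin{proof}
For $t>0$, (\ref{lich}) gives $A_t^p\le2^p\Id+t^{-p}\Pi_{t,1}$. Since $t^{-p}e^{-c/t}\le(p/(ec))^p$, estimate (\ref{mm}) follows from Proposition \ref{matrix}.

The lower bound in (\ref{sm}) is proved in the Appendix. For the upper bound let $p$ be large. By (\ref{lich}) we may assume $u=1/t\ge2$. Apply (\ref{upper}) with $r=2p/e$ to get
\begin{align*}
\frac1n\E\Tr(A_t^p)\le r^p+Cu^p\exp\Big(-\frac u2(1-r^{-1/2})^2+C\sqrt u\log u\Big).
\end{align*}
Considering $u\le p$ and $u>p$ separately, we see that $\sqrt u\log u\le(u+p)p^{-1/2}\log p$. So for some $\eta=O(p^{-1/2}\log p)$, independent of $u$, the last term is at most
\begin{align*}
Ce^{\eta p}u^pe^{-(1-\eta)u/2}\le Ce^{\eta p}\Big(\frac{2p}{e(1-\eta)}\Big)^p.
\end{align*}
Taking $p$-th roots completes the proof.
\end{proof}

\begin{corollary}\label{norm}
Fix $\tau>0$, put $t_n=\tau/\log n$ and let $n\to\infty$.

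(i) Let $\tau<\frac12$ and $r_\tau=(1-\sqrt{2\tau})^{-2}$. For each $r>r_\tau$ we have $\Pp(\|A_{t_n}\|_{op}>r)\to0$, uniformly over isotropic log-concave measures on $\R^n$. For the exponential product measure, $\|A_{t_n}\|_{op}\to r_\tau$ in probability.

(ii) Let $\tau>\frac12$. For the exponential product measure, $\Pp(\|A_{t_n}\|_{op}>\frac{\log n}{2\tau})\to1$.
\end{corollary}

\begin{proof}
For fixed $r>1$, the right hand sides of (\ref{upper}) and (\ref{lower}) both equal $n^{1-(1-r^{-1/2})^2/(2\tau)+o(1)}$. If $\tau<\frac12$, this tends to $0$ for $r>r_\tau$ and to $\infty$ for $r<r_\tau$. For $r=1/(2t_n)$, the right hand side of (\ref{lower}) is $n^{1-1/(2\tau)+o(1)}$. Finally, for a product measure $A_t$ is diagonal with independent entries, so $\Pp(\|A_t\|_{op}\le r)\le\exp(-\sum_i\Pp(\lambda_{i;t}>r))$.
\end{proof}

\section{Appendix}

We prove (\ref{lower}) and the lower bound in (\ref{sm}). Product examples are also used in \cite[Section 8.1]{KL24} and in the Appendix of \cite{G25}, where the constants are not tracked.

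For the exponential product measure, $A_t$ is diagonal and its entries are independent copies of the one-dimensional process. So let $n=1$ and $\theta=t(E_1-1)+\sqrt t\,\Gamma$. Under $\mu_{t,\theta}$, the variable $y=\sqrt t(x+1)$ has density proportional to $e^{-zy-y^2/2}$ on $(0,\infty)$, where
\begin{align*}
z=t^{-1/2}-\sqrt t\,E_1-\Gamma\le t^{-1/2}-\Gamma.
\end{align*}
Let $v(z)$ be the variance of this density, so that $tA_t=v(z)$. Its third central moment is $-v'(z)$, and (\ref{t4}) in dimension one gives $|v'|\le2v^{3/2}$. Thus $v^{-1/2}$ is $1$-Lipschitz. Explicitly,
\begin{align*}
v(z)=1+zm(z)-m(z)^2,\qquad m(z)=e^{-z^2/2}\Big/\int_z^\infty e^{-u^2/2}du,
\end{align*}
so $v(-K)^{-1/2}\le1+Ce^{-K}$ for all $K\ge0$. These two facts give, for every $K\ge0$,
\begin{align}
(tA_t)^{-1/2}\le1+Ce^{-K}+\big(t^{-1/2}-\Gamma+K\big)_+.\label{ex}
\end{align}

To prove (\ref{lower}), fix a universal $K$ with $Ce^{-K}\le\frac14$. On the event $\Gamma\ge\sigma+K+2$, (\ref{ex}) and $(rt)^{-1/2}\ge\sqrt2$ give
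\begin{align*}
(tA_t)^{-1/2}\le\tfrac54+\big((rt)^{-1/2}-2\big)_+<(rt)^{-1/2}.
\end{align*}
Hence $\Pp(A_t>r)\ge(2\pi)^{-1/2}e^{-(\sigma+K+3)^2/2}$, which implies (\ref{lower}).

For (\ref{sm}), take $t=1/(2p)$ and $K=\log p$. On the event $\Gamma\ge\sqrt{2p}+\log p$, (\ref{ex}) gives $A_t\ge2p(1+C/p)^{-2}$. Therefore, for $p\ge2$,
\begin{align*}
\E A_t^p\ge c(2p)^p\exp\Big(-\frac12\big(\sqrt{2p}+\log p+1\big)^2\Big)\ge\Big(\frac{2p}e\Big)^pe^{-C\sqrt p\log p}.
\end{align*}
This is the lower bound in (\ref{sm}).

\end{document}
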